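\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\eid}{\stackrel{d}{=}}
\newcommand{\one}{{\bf 1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cH}{{\mathcal H}}

\numberwithin{equation}{section}

\begin{document}

\title[Unknown truncation]{Optimal inference for the tail index under unknown truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heavy-tailed data are often cut off near a high level $M_n$. The known limit theorems for estimators of the tail index $\alpha$ from such data assume a specific cutoff, and require tuning to the second order behavior of the tail. We construct an estimator, a confidence interval and an asymptotically normal statistic that need neither. One procedure covers capping, conditioning and tempering, for every sequence $M_n\to\infty$. If the second order term has index $-\omega<0$, its error is at most $(n^{-\omega/(2\omega+\alpha)}+M_n^{-\omega})^{1-o(1)}$. For light-tailed cutoffs and polynomially growing $M_n$, this exponent is optimal even if the cutoff is known. We also find the exact minimax cost of not knowing it. An unknown analytic cutoff replaces $M_n$ by $M_n/(\log M_n)^2$. For cutoffs given by series in separated powers $y^{\tau_k}$, the cost stays bounded if and only if $\sum1/\tau_k<\infty$.
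\end{abstract}

\keywords{heavy tails, truncation, tempering, second order regular variation, asymptotic normality, minimax rate}
\maketitle

\section{Introduction}
Let $H$ be a positive random variable whose tail $\bar F(x):=P(H>x)$ is regularly varying with index $-\alpha<0$. Inference on $\alpha$ from $n$ independent copies of $H$ is well understood, and the usual tool is the estimator of \cite{hill}, computed from the $k$ largest observations. If $\bar F(tx)/\bar F(t)$ approaches $x^{-\alpha}$ at speed $t^{-\omega}$, the best possible rate is $n^{-\omega/(2\omega+\alpha)}$; see \cite{hw}. This rate can be reached without knowing $\omega$, up to a power of $\log\log n$ which is in general unavoidable; see \cite{ck15} and \cite{bt}. Adaptive confidence intervals are studied in \cite{ck14}.

In many applications the power law breaks down near a high level $M_n$, and $H$ itself is not observed. The observations $X_1,\ldots,X_n$ are then modeled as i.i.d.\ copies of one of
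\begin{eqnarray}
X&:=&H\one(H\le M_n)+(M_n+L)\one(H>M_n)\,,\label{m1}\\
X&:=&\min(H,M_nT)\,,\label{m2}\\
X&\eid&[H\,|\,H\le M_nT]\,.\label{m3}
\end{eqnarray}
Here $M_n\to\infty$, and $L\ge0$ and $T>0$ are unobserved, light-tailed and independent of $H$. Model \eqref{m1} is due to \cite{cs}. Model \eqref{m2} is treated by \cite{mrs} for exponential $T$, and by \cite{aab} for Weibull $T$. Model \eqref{m3} with $T=1$ is that of \cite{amp} and \cite{bfg}. With exponential $T$, it multiplies the density of $H$ by $e^{-x/M_n}$.

For \eqref{m1}, \cite{cs} gave a sample based choice of $k$, depending on a parameter $\beta\in(0,1)$, for which the Hill estimator is consistent. \cite{chak} proved its asymptotic normality under conditions which include
$$
n\bar F(M_n)\to\infty\quad\mbox{and}\quad n\bar F(M_n)^{2-\beta}(\log M_n)^2\to0\,.
$$
In addition, $\beta$ has to be matched to the unknown first and second order parameters, and that paper leaves open how to do so. The limit theorems of \cite{bfg} and \cite{aab} assume a parametric cutoff and a non-random choice of threshold or of $k$. To our knowledge, the best possible accuracy has not been determined when the cutoff has unknown shape.

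A better threshold does not solve this problem, and neither does trimming the largest observations as in \cite{bks}. Take \eqref{m2} with a standard exponential $T$, and suppose that $-x\bar F'(x)/\bar F(x)=\alpha+x^{-\omega}$ for $x\ge1$. The local exponent of the observed tail is
\begin{equation}\label{local}
\alpha+x^{-\omega}+x/M_n\ \ge\ \alpha+M_n^{-\omega/(\omega+1)}\,,\qquad x\ge1\,.
\end{equation}
If $\alpha=\omega=2$ and $M_n=n^{1/6}$, every part of the log-log plot has a slope which is wrong by at least $n^{-1/9}$, while the rate without truncation is $n^{-1/3}$.

We show that this loss can be avoided. A single procedure, which does not know $M_n$, $\omega$, the law of $L$ or $T$, or which of the three models holds, attains the rate
\begin{equation}\label{rate}
\left(n^{-\omega/(2\omega+\alpha)}+M_n^{-\omega}\right)^{1-o(1)}\,.
\end{equation}
It also gives a confidence interval of that length, and an asymptotically normal statistic. There is no growth condition on $M_n$, and $T$ ranges over a nonparametric class containing all the examples above. In the example \eqref{local}, the rate is $n^{-1/3+o(1)}$. We prove matching lower bounds, and we determine the exact minimax rate when $-\log P(T>y)$ is an unknown series in given powers of $y$.

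The procedure removes the cutoff by extrapolation, in the spirit of \cite{shanks}. It starts from the ratio estimators of \cite{ck15}. The device of fitting a filter to the data and commuting it with an ideal filter comes from \cite{gna}. The scale is chosen by a version of the method of \cite{lepski} and \cite{gnb}, and our Assumption D is a self-similarity condition of the kind used by \cite{gine} and \cite{ck14}. The exact rate uses a product estimate of the type in \cite{fuchs}, and contour integrals for M\"untz polynomials as in \cite{be}. M\"untz products also appear in \cite{zhou}, where they measure the cost of removing decaying bias terms from untruncated data. Here the terms to be removed grow with the level, and they limit the accuracy however large the sample is.

Section \ref{sec:result} defines the procedure and analyzes it under general assumptions. Section \ref{sec:secondorder} verifies these for \eqref{m1}--\eqref{m3} and derives \eqref{rate}. Section \ref{sec:minimax} contains the lower bounds and the exact rates, and Section \ref{sec:practice} discusses practical matters.

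\section{Asymptotic normality of the filtered estimator}\label{sec:result}
Let $X_1,\ldots,X_n$ be i.i.d.\ with tail $S_n(x):=P(X_1>x)$. Define
$$
l(x):=x^\alpha\bar F(x)\,,\qquad g_n(x):=\log\frac{\bar F(x)}{S_n(x)}\,,\qquad\eta_j:=\log\frac{l(e^j)}{l(e^{j+1})}\,,
$$
$$
\vep(x):=\sup\left\{\left|\log\frac{l(v)}{l(u)}\right|:x\le u\le v\le eu\right\}\,,\qquad\vep_j:=\vep(e^j)\,.
$$
Regular variation implies that $\vep(x)\downarrow0$. A {\em power sum of order $d$} is a function
$$
\pi(y)=\sum_kP_k(\log y)\,y^{\tau_k}\,,
$$
where $\tau_k\ge1/d$ and the $P_k$ are polynomials with $\sum_k(1+\deg P_k)\le d$.

The procedure has two inputs: a number $p>0$, and a nondecreasing sequence $(s_d)$ in $[p,\infty]$. The default is $s_d:=p+\log d$, and Section \ref{sec:practice} shows how to choose $p$ from the data. We set $y^\infty:=0$ for $0\le y<1$. In the assumptions below, $C_0>1$ and $\kappa>0$ are unknown constants, $n\ge C_0$, and $M_n\to\infty$. Untruncated data correspond to $M_n=\infty$ and $\pi_d=0$.

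{\bf Assumption A:} $\alpha<p$, and $\vep(x)\le A(x)$ for $x\ge1$, where $A$ is positive, nonincreasing, regularly (possibly slowly) varying, and tends to zero.

{\bf Assumption B:} There are numbers $c_n$, and for each $d\ge C_0$ a power sum $\pi_d$ of order $d$, such that for $C_0\le x\le M_n/C_0$ and $y=x/M_n$,
$$
|g_n(x)-c_n-\pi_d(y)|\le C_0\left\{y^{s_d}+\vep(x)y^\kappa\right\}\,.
$$

{\bf Assumption C:} $S_n(x)\le C_0\bar F(x)\min\{1,(M_n/x)^p\}$ for all $x\ge1$, and $S_n(x)\ge\bar F(x)/C_0$ for $1\le x\le M_n/C_0$.

{\bf Assumption D:} $\vep_{j+i}\le C_0e^{-\kappa i}|\eta_j|$ for all integers $j\ge C_0$ and $i\ge0$.

Assumption D is not needed for point estimation. It holds for tails which are eventually Pareto, and, as we shall see, under second order regular variation.

The procedure has four steps. Quantities which are undefined for a given sample are set to zero; this will happen with vanishing probability.

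{\em Step 1: locating the end of the power law.} For $j\ge0$, let
$$
N_j:=\sum_{i=1}^n\one(X_i>e^j)\,,\qquad\hat a_j:=\log\frac{N_j}{N_{j+1}}\,.
$$
Let $\hat J$ be the smallest maximizer of $e^{pj}N_j$, and put
$$
d:=2+\left\lfloor\{\log\log(\hat J+3)\}^{1/3}\right\rfloor\,,\qquad D:=d^2\,,\qquad\Gamma:=(1+2d)^d\,.
$$

{\em Step 2: flattening the local exponents.} Let $\cW$ be the set of polynomials
$$
w(z)=\sum_{i=0}^dw_iz^i=\prod_{k=1}^d(1+\theta_k-\theta_kz)\,,\qquad\theta\in[0,d]^d\,.
$$
These act on sequences as commuting filters, by $(wf)_j:=\sum_iw_if_{j+i}$. For $j$ in $\cJ:=\{j:D\le j<\hat J-4D\}$, define
$$
R_j:=\min_{w\in\cW}\max_{0\le i\le2D}\left|(w\hat a)_{j+i}-(w\hat a)_j\right|\,.
$$
Let $w^{(j)}$ be the minimizer with lexicographically smallest $\theta$, and set
$$
\hat\alpha_j:=(w^{(j)}\hat a)_j\,,\qquad\sigma_j:=\left(\frac{\log\hat J}{N_{j+3D}}\right)^{1/2}\,,\qquad u_j:=e^{-s_d(\hat J-4D-j)}\,,
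$$
$$
\hat r_j:=\Gamma^3(R_j+\sigma_j+u_j)\,,\qquad I_j:=[\hat\alpha_j-\hat r_j,\hat\alpha_j+\hat r_j]\,.
$$

{\em Step 3: choosing the scale.} Let $\hat\jmath$ be the smallest minimizer of $\hat r_j$, and put $\hat r:=\hat r_{\hat\jmath}$. The confidence interval is $\hat I:=I_{\hat\jmath}$. Let $j_0$ be the smallest element of $\cJ$ for which $\cK:=\bigcap_{i\in\cJ,\,i\ge j_0}I_i$ is nonempty. The estimator $\hat\alpha$ is the point of $\cK$ nearest to $I_{j_0-1}$ if $j_0>D$, and the midpoint of $\cK$ otherwise.

{\em Step 4: undersmoothing.} For a centered normal limit, the random error has to dominate the bias. Carry out Steps 1--3 on the first $n':=\lceil n/2\rceil$ observations only. With the resulting quantities, put
$$
w:=w^{(\hat\jmath)}\,,\qquad\nu:=\left\lfloor\frac{n'}{D\hat r^2N_{\hat\jmath}}\right\rfloor\,.
$$
Since $\hat r^2N_{\hat\jmath}\ge1$, we have $\nu\le n-n'$. Let $\tilde N_i$ count the exceedances of $e^{\hat\jmath+i}$ among $X_{n'+1},\ldots,X_{n'+\nu}$, and define
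$$
\tilde\alpha:=\sum_{i=0}^dw_i\log\frac{\tilde N_i}{\tilde N_{i+1}}\,,\qquad\tilde V:=\sum_{i=0}^dw_i^2\left(\frac1{\tilde N_{i+1}}-\frac1{\tilde N_i}\right)\,.
$$

To state the result, let $b(n):=\inf\{x:\bar F(x)\le1/n\}$, $m_n:=\min\{M_n,b(n)\}$, and
\begin{equation}\label{rn}
r_n(s):=\inf_{1\le x<M_n}\left\{A(x)+\left(n\bar F(x)\right)^{-1/2}+(x/M_n)^s\right\}\,.
\end{equation}
The first two terms are the usual bounds on the bias and the random error at threshold $x$ for {\em untruncated} data. With the default $(s_d)$, the exponent $s$ below may be arbitrarily large.

\begin{theorem}\label{t1}
Suppose that Assumptions A, B and C hold. Let $s\in[p,\infty]$ satisfy $s\le s_d$ for all large $d$.
\begin{enumerate}
\item[(a)] We have $|\hat\alpha-\alpha|+\hat r=o_P\left(r_n(s)\log\log m_n\right)$.
\item[(b)] If Assumption D also holds, then $P(\alpha\in\hat I)\to1$.
\item[(c)] If Assumption D also holds, then $\tilde V^{1/2}=o_P\left(r_n(s)\log\log m_n\right)$ and
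$$
\tilde V^{-1/2}(\tilde\alpha-\alpha)\Longrightarrow N(0,1)\,.
$$
\end{enumerate}
\end{theorem}

The proof starts from the identity
\begin{equation}\label{decomp}
a_j:=\log\frac{S_n(e^j)}{S_n(e^{j+1})}=\alpha+\eta_j+t_j\,,\qquad t_j:=g_n(e^{j+1})-g_n(e^j)\,.
\end{equation}
Lemma \ref{l1} shows that a filter in $\cW$ can remove the growing term $t_j$, but cannot hide the decaying term $\eta_j$. Lemma \ref{l2} controls the sampling error. Lemma \ref{l3} then shows that a filtered sequence can be nearly constant only if the constant is close to $\alpha$.

Below, $c$ and $C$ are positive constants which may change from line to line, and ``w.h.p.'' means with probability tending to one. We use the Potter bounds: for every $\epsilon>0$,
\begin{equation}\label{potter}
c\,(u/v)^{\alpha+\epsilon}\le\frac{\bar F(v)}{\bar F(u)}\le C(u/v)^{\alpha-\epsilon}\,,\qquad1\le u\le v\,.
\end{equation}
These follow directly from $\vep\le A$. The proof therefore gives uniformity over all models sharing $A$, $C_0$, $\kappa$ and $(M_n)$, with $\alpha$ in a compact subset of $(0,p)$ and $\bar F(1)$ bounded away from zero.

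Also, if $N(x):=\sum_i\one(X_i>x)$, then $N(x)/(nS_n(x))$ is a martingale in $x$, with mean one and variance at most $1/(nS_n(x))$. By Doob's inequality,
\begin{equation}\label{doob}
P\left(\sup_{u\le x}\left|\frac{N(u)}{nS_n(u)}-1\right|>\frac12\right)\le\frac4{nS_n(x)}\,.
\end{equation}

\begin{lemma}\label{l1}
Every $w\in\cW$ satisfies $\sum_iw_i=1$ and $\sum_i|w_i|\le\Gamma$. For every bounded sequence $f$,
\begin{equation}\label{maxpr}
\sup_{i\ge j}|f_i|\le\sup_{i\ge j}|(wf)_i|\,.
\end{equation}
For every power sum $\pi$ of order $d$, some $w^*\in\cW$ annihilates the sequence $i\mapsto\pi(e^i/M)$ for all $M>0$.
\end{lemma}

\begin{proof}
The factor $1+\theta-\theta z$ has coefficient sum $1$ and absolute coefficient sum $1+2\theta$. This gives the first claim. If $f'_i=(1+\theta)f_i-\theta f_{i+1}$, then
$$
(1+\theta)\sup_{i\ge j}|f_i|\le\sup_{i\ge j}|f'_i|+\theta\sup_{i\ge j}|f_i|\,.
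$$
This is \eqref{maxpr} for one factor, and iteration gives the general case. Finally, if $\tau\ge1/d$, then $\theta:=1/(e^\tau-1)\le d$, and the corresponding factor vanishes at $z=e^\tau$. Its power $1+\deg P$ annihilates $i\mapsto P(i-\log M)e^{\tau i}$. Multiply these filters over the terms of $\pi$, and set the remaining $\theta_k$ to zero.
\end{proof}

\begin{lemma}\label{l2}
Let $J_n:=\lfloor\log m_n\rfloor$ and $\mu_i:=nS_n(e^i)$. Then, w.h.p., $|\hat J-J_n|\le d$, and for all $0\le i\le\hat J-D$,
\begin{equation}\label{noise}
\frac12\le\frac{N_i}{\mu_i}\le\frac32\,,\qquad\left|\log\frac{N_i}{\mu_i}\right|\le C\left(\frac{\log\hat J}{N_i}\right)^{1/2}\,.
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda_n:=n\bar F(m_n)$. Since $n\bar F(b(n))\to1$, we have $\lambda_n\ge1/2$ for large $n$. Fix a large integer $k$. By Assumption C and \eqref{potter}, $\mu_{J_n-k}\ge ce^{\alpha k/2}\lambda_n\ge2\lambda_n$. Hence, by \eqref{doob}, outside an event of probability at most $Ce^{-\alpha k/2}$,
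\begin{equation}\label{l2.1}
|N_i/\mu_i-1|\le1/2\ \mbox{ for all }i\le J_n-k\,,\qquad N_{J_n-k}\ge\lambda_n\,.
\end{equation}
When \eqref{l2.1} holds, $\hat J=J_n+i$ implies the event
$$
E_i:=\{e^{pi}N_{J_n+i}\ge e^{-pk}\lambda_n\}\,.
$$
We claim that $P(E_i)\le Ce^{pk}e^{-c|i|}$. For $-J_n\le i\le0$, Assumption C and \eqref{potter} give $e^{pi}\mu_{J_n+i}\le C\lambda_ne^{-(p-\alpha)|i|/2}$. For $i\ge1$ and $m_n=M_n$, they give $e^{pi}\mu_{J_n+i}\le C\lambda_ne^{-\alpha i/2}$. In both cases Markov's inequality proves the claim. For $i\ge1$ and $m_n=b(n)$,
$$
P(E_i)\le P(N_{J_n+i}\ge1)\le\mu_{J_n+i}\le Ce^{-\alpha i/2}\,.
$$
As $k$ is arbitrary, $\hat J-J_n=O_P(1)$. Thus $d\to\infty$ in probability, and w.h.p.\ $|\hat J-J_n|\le d$ and $\hat J-D\le J_n-k$. Letting $k\to\infty$ in \eqref{l2.1} gives the first part of \eqref{noise}.

By Bernstein's inequality and a union bound, with probability at least $1-2(J_n+1)J_n^{-2}$,
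$$
|N_i-\mu_i|\le2(\mu_i\log J_n)^{1/2}+2\log J_n\,,\qquad0\le i\le J_n\,.
$$
Together with $|N_i/\mu_i-1|\le1/2$, this yields $|N_i/\mu_i-1|\le4(\log J_n/\mu_i)^{1/2}$. The second part of \eqref{noise} follows.
\end{proof}

\begin{lemma}\label{l3}
W.h.p., for all $j\in\cJ$,
\begin{eqnarray}
\hat r_j&\le&\Gamma^5(\vep_j+\sigma_j+u_j)\,,\label{l3.a}\\
|\hat\alpha_j-\alpha|&\le&\hat r_j+\Gamma^3\vep_j\,.\label{l3.b}
\end{eqnarray}
Under Assumption D, w.h.p.\ $\alpha\in I_j$ for all $j\in\cJ$.
\end{lemma}

\begin{proof}
We work on the event of Lemma \ref{l2}. On it, $d\to\infty$ and $\log\Gamma=o(D)$. All $o(1)$ terms are uniform over this event and over $j\in\cJ$.

For $j\le i\le j+3D$, we have $e^i\ge e^D\ge C_0$ and
$$
e^i/M_n\le e^{j+3D+d-\hat J}\le\min\left\{e^{-(\hat J-4D-j)},e^{-D/2}\right\}\,.
$$
Thus Assumption B applies at $x=e^i$, with error at most $C_0(u_j+e^{-\kappa D/2}\vep_j)$. Let $w^*$ be the filter which Lemma \ref{l1} associates with $\pi_d$. By \eqref{decomp},
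$$
v_i:=\hat a_i-\alpha-\eta_i=t_i+(\hat a_i-a_i)\,.
$$
The constant $c_n$ cancels in $t_i$, and $w^*$ annihilates the contribution of $\pi_d$. Using \eqref{noise} and $d+1\le D$, we obtain
\begin{equation}\label{l3.1}
|(w^*v)_i|\le\zeta:=C\Gamma\left(\sigma_j+u_j+e^{-\kappa D/2}\vep_j\right)\,,\qquad j\le i\le j+2D\,.
\end{equation}
For these $i$, it follows that $|(w^*\hat a)_i-\alpha|\le\Gamma\vep_j+\zeta$. Hence $R_j\le2\Gamma\vep_j+2\zeta$, which proves \eqref{l3.a}.

Now write $w:=w^{(j)}$ and $\Delta:=\hat\alpha_j-\alpha$. The definition of $R_j$ gives
$$
|(w\eta)_i+(wv)_i-\Delta|\le R_j\,,\qquad j\le i\le j+2D\,.
$$
Apply $w^*$, and use $w^*wv=ww^*v$ and \eqref{l3.1}. This yields
\begin{equation}\label{l3.2}
|(w^*w\eta)_i-\Delta|\le\chi:=\Gamma(R_j+\zeta)\,,\qquad j\le i\le j+D\,,
\end{equation}
where
\begin{equation}\label{l3.3}
\chi\le C\Gamma^{-1}\hat r_j+C\Gamma^2e^{-\kappa D/2}\vep_j=o(1)(\hat r_j+\vep_j)\,.
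\end{equation}
For $i\ge j+D$ we have $|(w^*w\eta)_i|\le\Gamma^2\vep_{j+D}$. Taking $i=j+D$ in \eqref{l3.2},
\begin{equation}\label{l3.4}
|\Delta|\le\chi+\Gamma^2\vep_{j+D}\,,
\end{equation}
and \eqref{l3.b} follows.

Finally, two applications of \eqref{maxpr}, followed by \eqref{l3.2} and \eqref{l3.4}, show that
$$
|\eta_j|\le\sup_{i\ge j}|(w^*w\eta)_i|\le2\chi+\Gamma^2\vep_{j+D}\,.
$$
Under Assumption D, $\vep_j\le C_0|\eta_j|$ and $\Gamma^2\vep_{j+D}\le o(1)\vep_j$. Therefore $\vep_j\le o(1)(\hat r_j+\vep_j)$, that is, $\vep_j\le o(1)\hat r_j$. By \eqref{l3.3} and \eqref{l3.4}, $|\Delta|\le o(1)\hat r_j$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Part (b) is contained in Lemma \ref{l3}. For (a), we work on the events of Lemmas \ref{l2} and \ref{l3}, and first show that
\begin{equation}\label{t1.1}
|\hat\alpha-\alpha|\le2\hat r_j+\Gamma^3\vep_j\quad\mbox{for all }j\in\cJ\,.
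\end{equation}
If $j\ge j_0$, then $\hat\alpha\in I_j$ and \eqref{l3.b} applies. If $j<j_0$, then by \eqref{l3.b} every $I_i$ with $i\ge j_0-1$ meets $G:=[\alpha-\Gamma^3\vep_j,\alpha+\Gamma^3\vep_j]$. Finitely many pairwise intersecting intervals have a common point, so $\cK$ meets $G$. Now $\cK$ and $I_{j_0-1}$ are disjoint, and $\hat\alpha$ lies between any point of the former and any point of the latter. Hence $\hat\alpha\in G$, and \eqref{t1.1} holds.

Choose $x_n$ at which the expression in \eqref{rn} is at most $2r_n(s)$. Since $r_n(s)\to0$, we have $n\bar F(x_n)\to\infty$, and so $x_n\le m_n$ for large $n$. Put
$$
j:=\max\{D,\lfloor\log x_n\rfloor-6D\}\,.
$$
Then $j\in\cJ$ and $|j-\log x_n|\le7D$. The Potter bounds for $A$ and $\bar F$, Assumption C and \eqref{noise} give
$$
\vep_j\le e^{CD}A(x_n)\,,\qquad\sigma_j\le e^{CD}\left(\frac{\log\hat J}{n\bar F(x_n)}\right)^{1/2}\,.
$$
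If $s=\infty$, then $u_j=0$. Otherwise, as $s\ge p>\alpha$,
$$
u_j\le e^{CD}(x_n/m_n)^s\le e^{CD}\left\{(x_n/M_n)^s+\frac C{n\bar F(x_n)}\right\}\,.
$$
Since $\Gamma\le e^{2D}$, \eqref{l3.a} and \eqref{t1.1} show that w.h.p.
\begin{equation}\label{t1.2}
|\hat\alpha-\alpha|+\hat r\le e^{CD}(\log\hat J)^{1/2}\,r_n(s)\,.
\end{equation}
Here $e^{CD}=(\log\hat J)^{o(1)}$ and $\log\hat J\sim\log\log m_n$, so (a) follows.

For (c), note that all the arguments above apply to the first $n'$ observations, with different constants. Assumption D implies $\vep(x)\le Cx^{-\kappa}$. Using this as $A$, with $s=p$ and $x=m_n^{1/2}$ in \eqref{rn}, we see from \eqref{t1.2} that $\hat r\le m_n^{-c}$ w.h.p. In that case
\begin{equation}\label{t1.3}
e^{CD}\hat r\to0\quad\mbox{for every }C\,.
\end{equation}
We condition on any sequence of outcomes of $X_1,\ldots,X_{n'}$ for which these bounds and the conclusions of the lemmas hold. It suffices to prove (c) along each such sequence.

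Write $j:=\hat\jmath$, $q_i:=S_n(e^{j+i})$ and $k:=\nu q_0$. By \eqref{noise}, $k\asymp1/(D\hat r^2)$. By Assumption C and \eqref{potter},
$$
\sum_{i=0}^da_{j+i}=\log(q_0/q_{d+1})\le Cd\,.
$$
Lemma \ref{l3} and \eqref{noise} bound the bias:
\begin{equation}\label{t1.4}
|(wa)_j-\alpha|\le|\hat\alpha_j-\alpha|+C\Gamma\sigma_j\le2\hat r\,.
\end{equation}
Let $V:=\nu^{-1}\sum_iw_i^2(q_{i+1}^{-1}-q_i^{-1})$. Since $a_{j+i}\ge0$, the Cauchy--Schwarz inequality gives
$$
kV\ge\sum_{i=0}^dw_i^2a_{j+i}\ge\frac{(wa)_j^2}{\sum_ia_{j+i}}\ge\frac cd\,.
$$
Also $kV\le\Gamma^2e^{Cd}$. Thus
\begin{equation}\label{t1.5}
c\,d\,\hat r^2\le V\le e^{CD}\hat r^2\,.
\end{equation}

Put $Z_i:=\tilde N_i/(\nu q_i)-1$ for $0\le i\le d+1$. For $i\le i'$, the covariance of $Z_i$ and $Z_{i'}$ is $(q_i^{-1}-1)/\nu$. In particular $E\sum_iZ_i^2\le e^{CD}\hat r^2$. Taylor expansion gives
$$
\tilde\alpha-(wa)_j=\sum_{i=0}^dw_i(Z_i-Z_{i+1})+O_P(e^{CD}\hat r^2)\,,\qquad\tilde V=V+O_P(e^{CD}\hat r^3)\,.
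$$
By \eqref{t1.3} and \eqref{t1.5}, the remainders are $o_P(V^{1/2})$ and $o_P(V)$. The sum has variance $V$, because the increments of $Z$ are uncorrelated. It is a sum of $\nu$ i.i.d.\ centered terms, each bounded by $\Gamma e^{Cd}/k=o(V^{1/2})$. Lindeberg's theorem therefore applies. The bias \eqref{t1.4} is $o(V^{1/2})$ because $d\to\infty$, and the normal limit follows. The bound on $\tilde V$ follows from \eqref{t1.2} and \eqref{t1.5}.
\end{proof}

\section{Second order regular variation}\label{sec:secondorder}
We now return to the models \eqref{m1}--\eqref{m3}. Assume that for some $\rho<0$ and all $x>0$,
\begin{equation}\label{2rv}
\lim_{t\to\infty}\frac{\bar F(tx)/\bar F(t)-x^{-\alpha}}{A_0(t)}=x^{-\alpha}\frac{x^{\rho\alpha}-1}{\rho/\alpha}\,,
\end{equation}
where $A_0$ has constant sign and $|A_0|$ is regularly varying with index $-\omega:=\rho\alpha$. The convergence is then locally uniform in $x$; see Theorem 2.3.9 in \cite{dhf}.

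We call $T$ {\em regular} if, for all small $y>0$,
$$
P(T\le y)=\Psi(y^{\tau_1},\ldots,y^{\tau_m})\,,
$$
where $\tau_1,\ldots,\tau_m>0$ and $\Psi$ is a power series which converges near the origin and vanishes there. None of $m$, $\tau_i$ and $\Psi$ has to be known. Every $T$ bounded away from zero is regular. So are the Weibull, gamma, beta and half-normal laws, and finite mixtures of regular laws.

\begin{theorem}\label{t2}
Assume \eqref{2rv}, $\alpha<p$ and $M_n\to\infty$. Let the sample come from \eqref{m1} with $EL^{2p}<\infty$, or from \eqref{m2} or \eqref{m3} with a regular $T$ satisfying $ET^p<\infty$. With the default $(s_d)$,
$$
P(\alpha\in\hat I)\to1\,,\qquad\tilde V^{-1/2}(\tilde\alpha-\alpha)\Longrightarrow N(0,1)\,,
$$
and for every $\epsilon>0$,
\begin{equation}\label{t2.claim}
|\hat\alpha-\alpha|+\hat r+\tilde V^{1/2}=O_P\left(\left(n^{-\omega/(2\omega+\alpha)}+M_n^{-\omega}\right)^{1-\epsilon}\right)\,.
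\end{equation}
If also $A_0(t)=O(t^{-\omega})$ and $M_n\ge n^\mu$ for some $\mu>1/(2\omega+\alpha)$, then the left side of \eqref{t2.claim} is $o_P(n^{-\omega/(2\omega+\alpha)}\log\log n)$.
\end{theorem}

\begin{proof}
We check the assumptions of Theorem \ref{t1}. By \eqref{2rv}, uniformly in $1\le x\le e$,
$$
\log\frac{l(tx)}{l(t)}=A_0(t)\left\{\frac{x^{\rho\alpha}-1}{\rho/\alpha}+o(1)\right\}\,.
$$
Hence $|\eta_j|\sim c|A_0(e^j)|$ and, for large $x$,
$$
\vep(x)\le C\sup_{u\ge x}|A_0(u)|\sim C|A_0(x)|\,.
$$
So Assumption A holds with $A\asymp|A_0|$. Assumption D, with any $\kappa<\omega$, follows from the Potter bounds for $|A_0|$.

In \eqref{m1}, $S_n=\bar F$ below $M_n$, so Assumption B holds with $\pi_d=0$. For $M_n\le x\le2M_n$ we have $S_n(x)\le\bar F(M_n)\le C\bar F(x)$. For $x>2M_n$,
$$
S_n(x)\le\bar F(M_n)P(L>x/2)\le C\bar F(x)(x/M_n)^px^{-2p}\,.
$$
This gives Assumption C.

For the other two models, write $y=x/M_n$ and fix $\kappa>0$ with $2\kappa<\min(\alpha,\omega,\tau_1,\ldots,\tau_m)$. Then $ET^{-\kappa}<\infty$. In \eqref{m2}, $S_n(x)=\bar F(x)P(T>y)$. Assumption C follows from Markov's inequality, and $g_n(x)=g(y):=-\log P(T>y)$.

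In \eqref{m3},
$$
S_n(x)=\frac{\bar F(x)\{1-\phi_n(x)\}}{P(H\le M_nT)}\,,\qquad\phi_n(x):=E\min\left\{1,\frac{\bar F(M_nT)}{\bar F(x)}\right\}\,.
$$
The denominator tends to one, $1-\phi_n(x)\le P(T>y)$, and \eqref{potter} gives $\phi_n(x)\le Cy^\kappa$. This proves Assumption C. If $u\ge x$, then $|\log(l(u)/l(x))|\le\vep(x)\{1+\log(u/x)\}$. Once $\vep(x)\le\alpha/4$, this implies
$$
|l(u)/l(x)-1|\le C\vep(x)(u/x)^{\alpha/2}\,.
$$
With $\phi(y):=E\min\{1,(y/T)^\alpha\}\le Cy^\kappa$, we conclude that
$$
|\phi_n(x)-\phi(y)|\le C\vep(x)E\min\{1,(y/T)^{\alpha/2}\}\le C\vep(x)y^\kappa\,.
$$
Therefore, for large $x$ and small $y$,
$$
g_n(x)=c_n+g(y)+O(\vep(x)y^\kappa)\,,\qquad g(y):=-\log\{1-\phi(y)\}\,.
$$
Write $P(T\le u)=\sum_{\bf k}\psi_{\bf k}u^{{\bf k}\cdot\tau}$ near zero, the sum being over multi-indices. Termwise integration gives, for small $y$ and some real $\gamma_1,\gamma_2$,
$$
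\phi(y)=\alpha y^\alpha\int_y^\infty\frac{P(T\le u)}{u^{\alpha+1}}\,du=\gamma_1y^\alpha+\gamma_2y^\alpha\log y+\sum_{{\bf k}\cdot\tau\ne\alpha}\frac{\alpha\psi_{\bf k}\,y^{{\bf k}\cdot\tau}}{\alpha-{\bf k}\cdot\tau}\,.
$$
The denominators are bounded away from zero.

Thus, in both \eqref{m2} and \eqref{m3}, $g$ is a convergent power series without constant term in the $m+2$ variables $y^{\tau_1},\ldots,y^{\tau_m},y^\alpha,y^\alpha\log y$. For small $y$, each of these is at most $y^{2\kappa}$ in absolute value. The terms of total degree less than $k$ involve at most $k^{m+2}$ exponents, and powers of $\log y$ less than $k$. The remaining terms contribute at most $C(Cy^{2\kappa})^k\le Cy^{\kappa k}$, for $y$ below a constant independent of $k$. Take $k:=\lceil s_d/\kappa\rceil=O(\log d)$. Then $k^{m+3}\le d$ for large $d$, and Assumption B follows.

It remains to bound $r_n(s)$ for finite $s\ge p$. At
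$$
x:=\min\left\{n^{1/(2\omega+\alpha)},M_n^{s/(\omega+s)}\right\}\,,
$$
each term in \eqref{rn} is at most $x^{-\omega+o(1)}$, and $\log\log m_n=x^{o(1)}$. Taking $s$ large gives \eqref{t2.claim}. If $A_0(t)=O(t^{-\omega})$, then $\log l$ is bounded on $[1,\infty)$, and each term is $O(x^{-\omega})$. If also $M_n\ge n^\mu$, then $x=n^{1/(2\omega+\alpha)}$ for large $s$, which proves the last claim.
\end{proof}

In \eqref{m1}, and in \eqref{m2} with Weibull $T$, Assumption B holds with zero error. One may then take $s_d=\infty$. If $A_0(t)=O(t^{-\omega})$, Theorem \ref{t1} gives the rate $n^{-\omega/(2\omega+\alpha)}+M_n^{-\omega}$ up to the factor $\log\log m_n$, for every $M_n\to\infty$.

\section{Best possible rates}\label{sec:minimax}
Fix $0<\alpha_1<\alpha_2$ and $\omega>0$. Let $\cH$ be the class of laws of $H$ with $\alpha\in[\alpha_1,\alpha_2]$, $\bar F(1)\ge1/2$, and $\vep(x)\le x^{-\omega}$ for $x\ge1$. On this class, $c\le l(x)\le C$ for $x\ge1$. Put $\xi_n:=n^{1/(2\omega+\alpha_2)}$.

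Given a class of models, we call $\delta_n$ a {\em lower bound} if, for some $c>0$,
$$
\liminf_{n\to\infty}\,\inf_{\check\alpha}\,\sup P\left(|\check\alpha-\alpha|\ge c\delta_n\right)\ge\frac14\,.
$$
The supremum is over the class, and the estimator $\check\alpha$ may depend on the class and on $M_n$. We call $\delta_n$ the {\em minimax rate} if, in addition, some estimator has error $O_P(\delta_n)$ uniformly over the class. Write $g(y):=-\log P(T>y)$.

\begin{theorem}\label{t3}
Let $M_n\to\infty$, and let the law of $H$ range over $\cH$.
\begin{enumerate}
\item[(a)] Fix the law of $L$ or $T$. Then $\xi_n^{-\omega}+M_n^{-\omega}$ is a lower bound in \eqref{m1}, and also in \eqref{m2} and \eqref{m3} if $T$ is bounded. If $T$ has all moments finite and $\log n=O(\log M_n)$, then $\xi_n^{-\omega}+M_n^{-\omega-\epsilon}$ is a lower bound for every $\epsilon>0$.
\item[(b)] Fix $0<s<\infty$. In \eqref{m2}, let $T$ range over all laws with $g(y)\le y^s$ for $0<y<1$. The minimax rate is
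$$
\xi_n^{-\omega}+M_n^{-\omega s/(\omega+s)}\,.
$$
\item[(c)] Fix an infinite sequence $0=\tau_0<\tau_1<\cdots$ with $\tau_k-\tau_{k-1}\ge\kappa>0$. In \eqref{m2}, let $T$ range over all laws with
$$
g(y)=\sum_{k\ge1}\gamma_ky^{\tau_k}\ \mbox{ for }0<y<1\,,\qquad\sum_{k\ge1}|\gamma_k|\le1\,.
$$
The minimax rate is
$$
\xi_n^{-\omega}+\left(\frac{M_n}{\Phi(\log M_n)}\right)^{-\omega}\,,\quad\mbox{where }\ \Phi(r):=\exp\Biggl(\,\sum_{0<\tau_k\le r}\frac2{\tau_k}\Biggr)\,.
$$
\end{enumerate}
\end{theorem}

By (a), the exponent in Theorem \ref{t2} is optimal in these models. Truncation begins to affect it at $\bar F(M_n)\approx n^{-1/(1-2\rho)}$, well inside the hard truncation regime $n\bar F(M_n)\to\infty$.

Part (b) shows that \eqref{rate} is unattainable without some regularity of the cutoff, and that the last term in \eqref{rn} is needed. Its lower bound uses only laws with $T\le1$. On the subclass where $ET^p\le C$, Theorem \ref{t1}(a) with $s_d\equiv s\ge p>\alpha_2$ attains this rate adaptively, up to $\log\log m_n$.

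In (c), analytic cutoffs correspond to $\tau_k=k$. Then $\Phi(r)\asymp r^2$, and the minimax rate is
$$
\xi_n^{-\omega}+M_n^{-\omega}(\log M_n)^{2\omega}\,.
$$
In general, the rate in (c) has order $\xi_n^{-\omega}+M_n^{-\omega}$ for all sequences $(M_n)$ if and only if $\sum_{k\ge1}1/\tau_k<\infty$.

Both halves of (c) rest on one estimate. Since $\tau_k\ge\kappa k$, we have $\Phi(r)\le Cr^{2/\kappa}$ for $r\ge1$, and $\Phi(cr)\asymp\Phi(r)$ for every fixed $c>0$. Put $\beta:=\omega+\alpha_2$ and $k_0:=\lceil6\beta/\kappa\rceil+1$. For $K>0$, define
$$
\Pi(z):=\prod_{k>k_0,\ \tau_k\le K}\frac{\tau_k-z}{\tau_k+z}\,.
$$

\begin{lemma}\label{l4}
For $|\sigma|\le\beta$ and all real $t$,
$$
|\Pi(\sigma+it)|\le C\,\Phi(K)^{-\sigma}(1+|t|)^{k_0-1}\,,
$$
where $C$ does not depend on $K$.
\end{lemma}

\begin{proof}
For $k>k_0$ we have $\tau_k\ge2\beta$. With $z=\sigma+it$ and $f_k:=\tau_k/\{(\tau_k+\sigma)^2+t^2\}$,
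$$
\log\left|\frac{\tau_k-z}{\tau_k+z}\right|=\frac12\log(1-4\sigma f_k)\le-\frac{2\sigma}{\tau_k}+2\beta\left|f_k-\frac1{\tau_k}\right|\,.
$$
Since $(\tau_k+\sigma)^2\ge\tau_k^2/4$,
$$
\left|f_k-\frac1{\tau_k}\right|\le\min\left\{\frac3{\tau_k},\frac{12\beta}{\tau_k^2}+\frac{4t^2}{\tau_k^3}\right\}\,.
$$
Use the first bound for $k\le1+|t|$, and the second for the other $k$. The sum over $k$ is then at most $C+(3/\kappa)\log(1+|t|)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We start with the upper bounds. Put
$$
\hat a(x):=\log\frac{N(x)}{N(ex)}\,,\qquad a(x):=\log\frac{S_n(x)}{S_n(ex)}\,.
$$
In both (b) and (c), for $0<x\le M_n/e^2$,
\begin{equation}\label{t3.1}
\left|a(x)-\alpha-g(ex/M_n)+g(x/M_n)\right|\le Cx^{-\omega}\,,
\end{equation}
and $S_n(ex)\ge c\min(1,x^{-\alpha_2})$. Suppose that $1\le x_1\le M_n/e^2$ and $nx_1^{-\alpha_2}\to\infty$. By \eqref{doob}, the event $\Omega_n$ that $|N(u)/(nS_n(u))-1|\le1/2$ for all $u\le ex_1$ has probability tending to one. Since $|\log(1+z)|\le2|z|$ for $|z|\le1/2$,
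\begin{equation}\label{t3.2}
E\left[|\hat a(x)-a(x)|;\Omega_n\right]\le Cn^{-1/2}(1+x^{\alpha_2/2})\,,\qquad0<x\le x_1\,.
\end{equation}
For (b), these two bounds show that $\hat a(x)$ with $x=\min\{\xi_n,M_n^{s/(\omega+s)}\}$ has error $O_P(x^{-\omega})$, as required.

For (c), we may assume that $M_n\le\xi_n^2$. Otherwise write $M_nT=\xi_n^2T'$; then $T'$ is in the same class, and the claimed rate at level $\xi_n^2$ is $O(\xi_n^{-\omega})$. Take $K:=\omega\log M_n$ and $\Phi:=\Phi(K)$, and define
$$
W(z):=\Pi(z)\left(1+\frac z{2\beta}\right)^{-2k_0-1}\prod_{k=1}^{k_0}\left(1-\frac z{\tau_k}\right)\,.
$$
This real rational function vanishes at infinity, and its poles have real part at most $-2\beta$. Hence $W(z)=\int_0^\infty e^{-zu}w(u)\,du$ for $\Re z>-2\beta$, with a real function $w$. By Lemma \ref{l4}, $|W(\sigma+it)|\le C\Phi^{-\sigma}(1+|t|)^{-2}$ for $|\sigma|\le\beta$. Laplace inversion along the lines $\sigma=\pm\beta$ gives
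\begin{equation}\label{t3.3}
|w(u)|\le Ce^{-\beta|u-\log\Phi|}\,.
\end{equation}
Set
$$
x_*:=\min\left\{\xi_n,\frac{M_n}{e^2\Phi}\right\}\,,\quad x(u):=x_*\Phi e^{-u}\,,\quad\check\alpha:=\int_0^\infty w(u)\,\hat a(x(u))\,du\,.
$$
By \eqref{t3.3}, $\int|w(u)|x(u)^\lambda du\le Cx_*^\lambda$ for $\lambda\in\{-\omega,0,\alpha_2/2\}$. Since $\Phi\le C(\log n)^{2/\kappa}$, \eqref{t3.2} applies with $x_1=x_*\Phi$. Replacing $\hat a$ by $a$ therefore changes $\check\alpha$ by $O_P(n^{-1/2}x_*^{\alpha_2/2})=O_P(\xi_n^{-\omega})$. Next, $W(0)=1$, and \eqref{t3.1} gives
$$
\int_0^\infty w(u)a(x(u))\,du=\alpha+O(x_*^{-\omega})+\sum_{k\ge1}\gamma_k(e^{\tau_k}-1)\left(\frac{x_*\Phi}{M_n}\right)^{\tau_k}W(\tau_k)\,.
$$
Here $W(\tau_k)=0$ for $\tau_k\le K$, $|W(\tau_k)|\le\int|w|\le C$ for all $k$, and $x_*\Phi/M_n\le e^{-2}$. The sum is thus $O(e^{-K})=O(M_n^{-\omega})$. Hence $\check\alpha-\alpha=O_P(x_*^{-\omega})$, which is the upper bound in (c).

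We turn to the lower bounds. For each of the two terms in a claimed bound, it suffices to find two models whose indices differ by a constant multiple of that term, and whose sample laws are within $1/2$ in total variation. For $i=0,1$, let $H_i$ have tail $\bar F_i(x)=\exp\{-\int_0^xh_i(u)\,du/u\}$, where
$$
h_0(x):=\begin{cases}\kappa x^\kappa/4,&x<1,\\\alpha_2+x^{-\omega}/2,&x\ge1,\end{cases}\qquad h_1:=h_0-\delta\psi\,.
$$
In (a) and (b), take $\kappa=1$. We shall choose $\delta=\delta_n\to0$ and $\psi=\psi_n$ so that
\begin{equation}\label{t3.4}
\delta|\psi(x)|\le h_0(x)\ \mbox{ for }x<1\,,\qquad\delta|1-\psi(x)|\le x^{-\omega}/4\ \mbox{ for }x\ge1\,.
\end{equation}
Then $\bar F_i(1)\ge e^{-1/2}$, and $h_1(x)-(\alpha_2-\delta)$ lies between $x^{-\omega}/4$ and $3x^{-\omega}/4$ for $x\ge1$. So both laws belong to $\cH$, with indices $\alpha_2$ and $\alpha_2-\delta$. They also satisfy Assumption D with fixed constants.

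For (a), take $\psi(x):=\one(x>x_*)$ and $\delta:=c_1x_*^{-\omega}$ with $c_1\le1/4$. This satisfies \eqref{t3.4}, and is a perturbation of the kind used by \cite{hw}. In all three models, the sample can be generated w.h.p.\ from $2n$ independent copies of $H$ and of $L$ or $T$; in \eqref{m3} one keeps the first $n$ accepted values. The Kullback--Leibler divergence between the laws of $H_0$ and $H_1$ is
$$
\int_{x_*}^\infty\left(h_0\log\frac{h_0}{h_1}-h_0+h_1\right)\bar F_0\,\frac{dx}x\le C\delta^2x_*^{-\alpha_2}\,.
$$
For $x_*=\xi_n$ this is at most $Cc_1^2/n$. With $c_1$ small, Pinsker's inequality gives the term $\xi_n^{-\omega}$.

For the second term, couple $H_0$ and $H_1$ so that they are equal unless both exceed $x_*$. In \eqref{m1}, the two samples coincide if $x_*=M_n$. In the other models, they coincide if none of the $2n$ copies of $M_nT$ exceeds $x_*$. Take $x_*=CM_n$ for bounded $T$. In the remaining case take $x_*=M_n^{1+\epsilon/\omega}$, and note that $nP(T>M_n^{\epsilon/\omega})\to0$. This proves (a). Since $T=1$ is allowed in (b) and (c), it also gives the term $\xi_n^{-\omega}$ there.

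For the remaining terms, we move the perturbation into the cutoff. Suppose that $T_0,T_1\le1$, and that their cumulative hazards satisfy
\begin{equation}\label{t3.5}
g_1(y)=g_0(y)+\delta\int_0^{yM_n}\psi(u)\,\frac{du}u\,,\qquad0<y<1\,.
\end{equation}
Then $\min(H_0,M_nT_0)$ and $\min(H_1,M_nT_1)$ have exactly the same law.

For (b), use $\psi$ and $\delta$ as above, with $x_*=M_n^{s/(\omega+s)}$, $c_1\le\min(s,1/4)$ and $g_0=0$. Then $g_1$ is nondecreasing, and
$$
g_1(y)=\delta\log_+(yM_n/x_*)\le\frac\delta s(yM_n/x_*)^s\le y^s\,.
$$
This proves (b).

For (c), now take $K:=(\kappa\omega/8)\log M_n$ and $\Phi:=\Phi(K)$. Let $k_1$ be the largest $k$ with $\tau_k\le K$, so that $k_1>k_0$ for large $n$. Define
$$
Q(z):=\frac{\Pi(-z)}{z\prod_{k=1}^{k_0}(1-z/\tau_k)}=\frac{\prod_{k=1}^{k_0}\tau_k\prod_{k=k_0+1}^{k_1}(\tau_k+z)}{z\prod_{k=1}^{k_1}(\tau_k-z)}\,.
$$
Its residue at $0$ is $1$. Let $q_k$ be its residue at $\tau_k$. Since $Q(z)=O(|z|^{-2})$, closing the contour to the right gives, for $0<y\le1$,
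$$
U(y):=1+\sum_{k=1}^{k_1}q_ky^{\tau_k}=-\frac1{2\pi i}\int_{-\omega-i\infty}^{-\omega+i\infty}y^zQ(z)\,dz\,.
$$
By Lemma \ref{l4}, $|Q(-\omega+it)|\le C\Phi^{-\omega}(1+|t|)^{-2}$. Hence
\begin{equation}\label{t3.6}
|U(y)|\le C(y\Phi)^{-\omega}\,.
\end{equation}
The gap condition gives $|q_k|\le(2K/\kappa)^{k_1}/\{k!\,(k_1-k)!\}$, and so
$$
\sum_{k=1}^{k_1}|q_k|\le\frac{(4K/\kappa)^{k_1}}{k_1!}\le e^{4K/\kappa}=M_n^{\omega/2}\,.
$$

Put $\delta:=c_1(M_n/\Phi)^{-\omega}$, so that $\delta\sum_k|q_k|\to0$. Let $\psi(x):=1-U(x/M_n)$ for $x<M_n$, and $\psi(x):=1$ otherwise. For $x<1$ we have $|\psi(x)|\le x^\kappa\sum_k|q_k|$, which gives the first part of \eqref{t3.4} for large $n$. The second part follows from \eqref{t3.6} when $c_1$ is small. Finally, take $g_0(y):=y^{\tau_1}/2$. Then \eqref{t3.5} reads
$$
g_1(y)=\frac12y^{\tau_1}-\delta\sum_{k=1}^{k_1}\frac{q_k}{\tau_k}\,y^{\tau_k}\,.
$$
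The absolute values of its coefficients sum to $1/2+o(1)$, and
$$
yg_1'(y)\ge y^{\tau_1}\Bigl(\frac{\tau_1}2-\delta\sum_k|q_k|\Bigr)>0\,.
$$
Thus $g_0$ and $g_1$ define laws in the class, with the remaining mass placed at $1$. The two samples have the same law, and the indices differ by $\delta$. This proves (c).
\end{proof}

\section{Using the results in practice}\label{sec:practice}
To apply Theorem \ref{t2}, one does not have to test for soft or hard truncation, check a growth condition on $M_n$, or bound $\rho$. The one remaining requirement, $p>\alpha$, can be met from the data. Suppose that $L$ or $T$ has all moments finite, and that $M_n/\log n\to\infty$. Let $j:=\lfloor\log\log n\rfloor$. Then $\eta_j\to0$, $t_j\to0$ by Assumption B with a fixed $d$, and $nS_n(e^{j+1})\to\infty$. So $\hat a_j$, computed from the first half of the sample, is consistent. W.h.p., $p:=2+\lfloor\hat a_j\rfloor$ takes one of at most two values, both larger than $\alpha$. The normal limit was proved conditionally on the first half. Hence all conclusions of Theorem \ref{t2} hold with this $p$, and the procedure has no tuning parameter left.

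The results are asymptotic. The factor $\Gamma^3$ and the window length $D$ were chosen to keep the proofs short, and they make $\hat I$ very conservative. They would have to be calibrated for samples of ordinary size, which we have not attempted. Step 4 gives up precision in exchange for a centered normal limit, just as a small $k$ does for the Hill estimator, so $\hat\alpha$ is the natural point estimate. Finally, the estimator in Theorem \ref{t3}(c) uses $M_n$, $\omega$ and the exponents $\tau_k$. We do not know whether the exact factor $\Phi(\log M_n)$ can be attained when all of these are unknown.

\begin{thebibliography}{99}

\bibitem[Aban et al.(2006)]{amp}
Aban, I.~B., Meerschaert, M.~M. and Panorska, A.~K. (2006). Parameter estimation for the truncated Pareto distribution. {\em J. Amer. Statist. Assoc.} 101, 270--277.

\bibitem[Albrecher et al.(2021)]{aab}
Albrecher, H., Araujo-Acuna, J.~C. and Beirlant, J. (2021). Tempered Pareto-type modelling using Weibull distributions. {\em ASTIN Bull.} 51, 509--538.

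\bibitem[Beirlant et al.(2016)]{bfg}
Beirlant, J., Fraga Alves, I. and Gomes, I. (2016). Tail fitting for truncated and non-truncated Pareto-type distributions. {\em Extremes} 19, 429--462.

\bibitem[Bhattacharya et al.(2019)]{bks}
Bhattacharya, S., Kallitsis, M. and Stoev, S. (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. {\em Electron. J. Stat.} 13, 1872--1925.

\bibitem[Borwein and Erd\'elyi(1995)]{be}
Borwein, P. and Erd\'elyi, T. (1995). {\em Polynomials and Polynomial Inequalities}. Springer, New York.

\bibitem[Boucheron and Thomas(2015)]{bt}
Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. {\em Electron. J. Stat.} 9, 2751--2792.

\bibitem[Carpentier and Kim(2014)]{ck14}
Carpentier, A. and Kim, A.~K.~H. (2014). Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. {\em Electron. J. Stat.} 8, 2066--2110.

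\bibitem[Carpentier and Kim(2015)]{ck15}
Carpentier, A. and Kim, A.~K.~H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. {\em Statist. Sinica} 25, 1133--1144.

\bibitem[Chakrabarty(2010)]{chak}
Chakrabarty, A. (2010). Asymptotic normality of Hill estimator for truncated data. arXiv preprint. Revised version in {\em Electron. J. Probab.} 16 (2011), 2039--2058.

\bibitem[Chakrabarty and Samorodnitsky(2012)]{cs}
Chakrabarty, A. and Samorodnitsky, G. (2012). Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not? {\em Stoch. Models} 28, 109--143.

\bibitem[de Haan and Ferreira(2006)]{dhf}
de Haan, L. and Ferreira, A. (2006). {\em Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem[Fuchs(1946)]{fuchs}
Fuchs, W.~H.~J. (1946). On the closure of $\{e^{-t}t^{a_\nu}\}$. {\em Proc. Cambridge Philos. Soc.} 42, 91--105.

\bibitem[Gin\'e and Nickl(2010)]{gine}
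Gin\'e, E. and Nickl, R. (2010). Confidence bands in density estimation. {\em Ann. Statist.} 38, 1122--1170.

\bibitem[Goldenshluger and Nemirovski(1997a)]{gna}
Goldenshluger, A. and Nemirovski, A. (1997a). Adaptive de-noising of signals satisfying differential inequalities. {\em IEEE Trans. Inform. Theory} 43, 872--889.

\bibitem[Goldenshluger and Nemirovski(1997b)]{gnb}
Goldenshluger, A. and Nemirovski, A. (1997b). On spatially adaptive estimation of nonparametric regression. {\em Math. Methods Statist.} 6, 135--170.

\bibitem[Hall and Welsh(1984)]{hw}
Hall, P. and Welsh, A.~H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\em Ann. Statist.} 12, 1079--1084.

\bibitem[Hill(1975)]{hill}
Hill, B.~M. (1975). A simple general approach to inference about the tail of a distribution. {\em Ann. Statist.} 3, 1163--1174.

\bibitem[Lepski(1990)]{lepski}
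Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\em Theory Probab. Appl.} 35, 454--466.

\bibitem[Meerschaert et al.(2012)]{mrs}
Meerschaert, M.~M., Roy, P. and Shao, Q. (2012). Parameter estimation for exponentially tempered power law distributions. {\em Comm. Statist. Theory Methods} 41, 1839--1856.

\bibitem[Shanks(1955)]{shanks}
Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. {\em J. Math. and Phys.} 34, 1--42.

\bibitem[Zhou(2026)]{zhou}
Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.

\end{thebibliography}

\end{document}
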